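# Finding a Weak Labeler's Mistakes: Tight Label Bounds for Linear Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

In active learning from weak and strong labelers, a learner must fit the labels of an expensive oracle. It may consult a cheap labeler whose mistakes lie in an unknown region. Zhang and Chaudhuri illustrate this model with homogeneous halfspaces under the uniform distribution in $d$ dimensions, where the best halfspace has error $\nu$ and the mistakes lie in a wedge of mass $g$.

We determine how far their bound for this problem can be improved. With $m$ unlabeled examples, the minimax number of oracle labels for excess error $\epsilon$ is, up to factors polylogarithmic in $1/\epsilon$,
$$d\,\frac{\min(g,\nu)^2}{\epsilon^2}+\frac{\nu}{\epsilon}\left(1+d\,m^{-1/d}\right).$$
Even a weak labeler of error $O(\epsilon)$ therefore leaves a cost of $\Omega(d\nu/\epsilon)$ labels whenever $m=2^{O(d)}$. The factor $d$ in this cost vanishes at $m=d^d$. The upper bound comes from an algorithm that learns the difference classifier actively. It needs neither $g$ nor $\nu$, and it is consistent for every weak labeler.

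## 1 Introduction

A cheap annotator who is almost always right should save most of the work of an expensive one. However, the learner does not know where the cheap annotator is wrong, and only expensive labels can reveal this.

Zhang and Chaudhuri [14] address the problem by training a *difference classifier*, which covers nearly all mistakes of the weak labeler $W$. Examples that it flags go to the oracle $O$, and the others go to $W$. Their case study is linear classification on the unit ball, with the mistakes of $W$ inside a *wedge*, the symmetric difference of two halfspaces. If the wedge has mass $g$ and the best halfspace has error $\nu\ge\epsilon$, their Corollary 1 bounds the number of oracle queries by
$$\tilde O\left(d\,\frac{\max(g,\nu)\,\nu}{\epsilon^2}+d^{3/2}\,\frac{\nu}{\epsilon}\right).\tag{1}$$
The second term pays for the difference classifier. They give no lower bound.

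Bound (1) improves on disagreement-based active learning. It does not improve on the $\tilde O(d\nu^2/\epsilon^2)$ labels that suffice here with no weak labeler at all [13]. So it leaves open how much the weak labeler is worth in this example.

We answer this question with matching bounds. Given $m$ unlabeled examples, the minimax label complexity is
$$\tilde\Theta\left(d\,\frac{\min(g,\nu)^2}{\epsilon^2}+\frac{\nu}{\epsilon}\left(1+d\,m^{-1/d}\right)\right).\tag{2}$$
The first term says that $W$ is of no use in the worst case when $g\ge\nu$, and that it saves a factor $(\nu/g)^2$ in the leading term otherwise. The second term is the cost of locating the mistakes. Its dependence on $m$ is unusual: a pool of $K^d$ unlabeled examples buys a factor of about $K$, and this continues up to $K=d$.

Two observations lie behind the second term. First, a weak labeler can make a whole sphere of halfspaces tie for best, and mistakes of mass $O(\epsilon)$ can break the tie. The learner must then find about $d$ of these mistakes. In a pool of size $2^{O(d)}$, those already found give little help in finding the next. Second, if a set lies in a thin slab, then it is much denser near a typical one of its own points than it is overall, however irregular it may be. A very large pool lets the learner exploit this by sampling close to one mistake and gradually zooming out.

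**Related Work.** For a single labeler, Beygelzimer, Dasgupta and Langford [3] prove an $\Omega(d\nu^2/\epsilon^2)$ lower bound using a specially chosen marginal. Hanneke [8] shows that this leading term is attainable for every class. The bound $\tilde O(d\nu^2/\epsilon^2)$ for halfspaces under log-concave distributions is due to [13], following the margin-based methods of [1, 2]. Our first lower bound holds for the fixed uniform marginal, with deterministic labels and a weak labeler present.

Urner, Ben-David and Shamir [12] study weak teachers in a nonparametric model. Chen et al. [5] replace the difference classifier by a doubly robust estimator. Their savings depend on the ratio between the largest and smallest conditional error rates of $W$ in the disagreement region. This ratio is infinite for deterministic labelers that differ on only part of the region.

The closest work in technique is by Diakonikolas, Kane and Ma [6], on learning biased halfspaces from one labeler. They show that $\tilde\Omega(d/(\epsilon\log m))$ labels are needed with a pool of size $m$, while $\tilde O(d+1/\epsilon)$ membership queries suffice. We borrow their count of decision-tree paths that find many rare examples, and the idea of searching near one rare example. In their problem the rare set is a halfspace, up to noise. Ours is an arbitrary subset of a wedge and may fill a vanishing fraction of it. We also obtain matching bounds throughout the range of superexponential pool sizes. Sharma [11] studies when pools can replace membership queries for halfspaces with one labeler.

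Among our other tools, localization to a band comes from [1, 2], rescaling a Gaussian by rejection sampling from [7], and amplifying confidence by a majority in a metric space from [10].

## 2 Preliminaries

**The Model.** The hypothesis class is $\mathcal H=\{h_w(x)=\operatorname{sign}(w\cdot x)\}$ on $\mathbb R^d$, with $d\ge2$. A wedge is a set $\{x:h(x)\ne h'(x)\}$ with $h,h'\in\mathcal H$. An increasing map of the radius takes the uniform distribution on the unit ball to the standard Gaussian $\gamma$ and preserves every $h_w$. We therefore take $\gamma$ as the unlabeled distribution.

On input $x$, the oracle $O$ returns a label $y_O$ and the weak labeler $W$ returns a label $y_W$. A *mistake* is an example with $y_O\ne y_W$. To *probe* an example is to query both labelers on it. We write $\operatorname{err}(h)=\mathbb P(h(x)\ne y_O)$, and $h^*$ is a minimizer over $\mathcal H$.

The learner receives $m$ independent examples from $\gamma$ and adaptively queries their labels. Only queries to $O$ are counted. As in [14], it must output some $\hat h\in\mathcal H$ with $\operatorname{err}(\hat h)\le\operatorname{err}(h^*)+\epsilon$. The model of [14] does not limit unlabeled data, which corresponds to $m=\infty$.

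**Minimax Label Complexity.** A *$(\nu,g)$-instance* is a pair of deterministic labelers such that $\operatorname{err}(h^*)\le\nu$ and almost all mistakes lie in one wedge of mass at most $g$. Let $Q(d,\nu,g,\epsilon,m)$ be the least $q$ for which some learner making at most $q$ queries to $O$ succeeds with probability at least $2/3$ on every such instance. This learner may know all five parameters.

**More Definitions and Notation.** For a unit vector $u$, the *slab* of half-width $s$ is $\mathrm{Sl}(u,s)=\{x:|u\cdot x|\le s\}$. Its mass is at most $0.8s$. We write $\operatorname{dist}(u,v)$ for the sine of the angle between unit vectors $u$ and $v$. It equals $\|uu^\top-vv^\top\|_{\rm op}$, so it obeys the triangle inequality.

Let $\mathrm{Ball}(w,r)=\{h\in\mathcal H:\gamma(h\ne h_w)\le r\}$. The false negative mass of a region $R$ is $\mathrm{FN}(R)=\mathbb P(y_O\ne y_W,\ x\notin R)$.

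The letters $C$ and $c$ denote sufficiently large and sufficiently small positive absolute constants. The notations $\tilde O$ and $\tilde\Theta$ hide factors polylogarithmic in $1/\epsilon$ and $1/\delta$, where $\delta$ is the failure probability. They hide no dependence on $d$ or $m$.

## 3 Algorithm

The algorithm first localizes $h^*$ to a ball of radius $O(\nu)$. After this, only a band of mass $\tilde O(\nu)$ matters. Stretching the band back to a standard Gaussian turns the wedge into one that essentially fits in a slab $\mathrm{Sl}(u,s)$ with $s\approx g/\nu$. We need to cover the mistakes up to mass $\eta\approx\epsilon/\nu$. Training on random examples does this with about $d/\eta$ probes. Two ideas reduce the cost.

**Key Idea 1: Search Near One Mistake.** Suppose the mistakes have mass at least $\eta$, and perturb a random mistake by Gaussian noise of size $\tau\ge s$. The result usually stays in a slab of mass $O(\tau)$. This forces the local rate of mistakes to be $\Omega(\eta/\tau)$. So $O(1/\eta)$ probes find one mistake, and $O(d\tau/\eta)$ more find $d$ others. Obtaining such nearby examples requires a pool of about $(2/\tau)^d$ points.

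**Key Idea 2: Zoom Out.** Nearby mistakes determine $u$ only roughly. Still, two slabs at a large angle have too small an intersection to hold the local mistakes. This locates $u$ within distance $O(s^2/(\eta\tau))$. At scale $2\tau$, the estimate lets us skip examples that are unlikely to lie in the slab. Among the remaining examples, a $\tilde\Omega(\eta^2/s^2)$ fraction are mistakes. Each doubling of $\tau$ thus costs $\tilde O(1/\eta+ds^2/\eta^2)$ probes. The second summand is about $dg^2/\epsilon^2$, which matches the first term of (2).

**Main Algorithm.** The inputs are $\epsilon,\delta\in(0,1/2)$ and a smallest scale $\tau_0\in\{1,\frac12,\frac14,\dots\}$. Put $\delta'=\delta/(C\ln^2(1/\epsilon))$ and $\ell=\ln(1/\delta')$. For $0<\xi<r$, define
$$\sigma(r,\xi)=\min\left(1,\ \pi r\sqrt{2\ln(r/\xi)}\right).$$
Let $\mathrm{Band}(w,r,\xi)$ be $\mathrm{Sl}(w,\sigma(r,\xi))$ if $\sigma(r,\xi)<1$, and $\mathbb R^d$ otherwise. The procedure $\mathrm{Est}(Y,R,\xi)$, given in Appendix A, samples from the region $R$ and queries the labeler $Y$. It estimates $\mathbb P(x\in R,\ h(x)\ne y_Y)$ within $\xi$ for all $h\in\mathcal H$.

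> **Algorithm 1: Learning a Halfspace from $W$ and $O$**
>
> 1. Set $r=1$ and let $w$ be any unit vector.
> 2. While $r>\epsilon$:
>    - Set $\xi=r/32$ and $\hat e=\mathrm{Est}(O,\mathrm{Band}(w,r,\xi),\xi)$.
>    - Let $h_{\hat w}$ minimize $\hat e$ over $\mathrm{Ball}(w,r)$.
>    - If $\hat e(h_{\hat w})>2\xi$, go to step 4. Otherwise set $w\leftarrow\hat w$ and $r\leftarrow r/2$.
> 3. Return $h_w$.
> 4. Set $\xi=\epsilon/8$, $\sigma=\sigma(r,\xi)$, $B=\mathrm{Band}(w,r,\xi)$ and $\eta=\xi/(8\sigma)$. Let $A=I-(1-\sigma)ww^\top$.
> 5. Run Algorithm 2 to get a region $R'$. To supply its examples, accept each fresh $x$ with probability $\exp(-(w\cdot x)^2(\sigma^{-2}-1)/2)$, and pass on $A^{-1}x$ with the labels of $x$. Set $R=B\cap AR'$.
> 6. Return a minimizer of $\mathrm{Est}(O,R,\xi)+\mathrm{Est}(W,B\setminus R,\xi)$ over $\mathrm{Ball}(w,r)$.

**Training the Difference Classifier.** The examples passed to Algorithm 2 are standard Gaussian. Put $L=3+\sqrt{2\ln(8000/\eta)}$. The procedure $\mathrm{Test}(R)$ probes $\lceil C\ell/\eta\rceil$ fresh examples. It accepts if at most a $2\eta$ fraction of them are mistakes outside $R$.

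> **Algorithm 2: Active Training of the Difference Classifier**
>
> 1. If $\mathrm{Test}(\emptyset)$ accepts, return $\emptyset$.
> 2. For $s=\eta,2\eta,4\eta,\dots$, while $s\le1$:
>    - (a) Set $\kappa=800s^2/\eta$ and $\Delta=1$, and let $v$ be any unit vector. Let $\tau_1$ be the smallest power of two that is at least $\max(\tau_0,s)$.
>    - (b) For $\tau=\tau_1,2\tau_1,\dots,1$: run $\mathrm{Trial}(s,\tau,v,\Delta)$ independently $K=\lceil C\ell\rceil$ times. Replace $v$ by a unit vector within distance $\kappa/\tau$ of more than $K/2$ outputs, if there is one. Set $\Delta=2\kappa/\tau$.
>    - (c) Draw $\lceil C(d\ln(1/\eta)+\ell)/\eta\rceil$ examples and probe those in $F=\mathrm{Sl}(v,s+L\Delta)$. Let $R$ be a slab of half-width $s$ containing as many of the mistakes found as possible.
>    - (d) If $\mathrm{Test}(R)$ accepts, return $R$.
> 3. Return $\mathbb R^d$.

> **Algorithm 3: $\mathrm{Trial}(s,\tau,v,\Delta)$**
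>
> Put $\rho=\sqrt{1-\tau^2}$ and $N=\lceil Cd\tau/\eta\rceil$.
>
> 1. Probe up to $\lceil5/\eta\rceil$ fresh examples. Let $x_0$ be the first mistake, and abort if there is none.
> 2. Generate $z_0\sim\gamma$ and set $\bar x=\rho x_0+\tau z_0$.
> 3. Collect $N$ *candidates* by accepting each fresh $x$ with probability $\exp(-\|\bar x-\rho x\|^2/(2\tau^2))$. If $\tau=1$, accept every example instead. Abort if this takes more than $10^6N(2/\tau)^d/\eta^2$ draws.
> 4. Keep the candidates with $|v\cdot(x-\rho^2x_0)|\le2s+L\tau\Delta$. Abort if more than $100N(2s/\tau+L\Delta)$ are kept.
> 5. Probe the kept candidates. Return a unit vector $\hat u$ for which $\mathrm{Sl}(\hat u,s)$ contains as many of the mistakes among them as possible.

## 4 Performance Guarantees

We state the guarantees of Algorithm 1 and then show that no learner does substantially better.

**Assumption.** The upper bound allows random labelers, and a few mistakes outside the wedge.

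**Assumption 1.** There is a wedge $V$ with $\gamma(V)\le g$ and $\mathrm{FN}(V)\le10^{-6}\epsilon$.

This covers the case study of [14] and every $(\nu,g)$-instance. It always holds with $g=1$.

**Consistency.** Correctness does not depend on the quality of $W$.

**Theorem 1 (Consistency).** *For any labelers $O$ and $W$, with probability at least $1-\delta$, the output of Algorithm 1 has excess error at most $\epsilon$.*

**Label Complexity.** The parameter $\tau_0$ trades unlabeled examples for labels.

**Theorem 2 (Label Complexity).** *Suppose Assumption 1 holds and $\operatorname{err}(h^*)\le\nu$. With probability at least $1-\delta$, Algorithm 1 has excess error at most $\epsilon$ and makes*
$$\tilde O\left(d\left(1+\frac{\min(g,\nu)^2}{\epsilon^2}\right)+(1+d\tau_0)\frac\nu\epsilon\right)$$
*queries to $O$. On the same event it draws at most $(2/\tau_0)^d\,\tilde O(d/\epsilon^3)$ unlabeled examples, and only $\tilde O(d/\epsilon^3)$ if $\tau_0=1$.*

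**Lower Bounds.** In the next three statements, $d\ge5$, $\nu\le1/2$ and $\epsilon\le c\min(g,\nu)$. A *membership query* asks for the label of an arbitrary point of $\mathbb R^d$.

**Theorem 3 (Cost of Estimation).** *For every $m$, and even with membership queries,*
$$Q\ge c\,d\min(g,\nu)^2/\epsilon^2.$$

**Theorem 4 (Cost of Search).** *For every $m$, and even with membership queries, $Q\ge c\nu/\epsilon$. For a pool of finite size $m$,*
$$Q\ge c\,\frac\nu\epsilon\cdot\frac{d\,m^{-1/d}}{1+(\ln m)/d}.$$
*Both bounds hold even if the learner is told that $W(x)=\operatorname{sign}(x_1(x_1^2-\nu^2))$ and that the wedge has mass at most $200\epsilon$.*

This $W$ agrees with the halfspace $\operatorname{sign}(x_1)$ except in a band, where it is reversed. A small tilt of the halfspace lowers its error on these labels, and a large tilt raises it. By symmetry the best tilts form a sphere. The oracle selects one of them by correcting $W$ in a thin slab around that halfspace's boundary.

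**Corollary 1 (Minimax Rate).** *If $Cd/\epsilon^4\le m\le\infty$, then $Q(d,\nu,g,\epsilon,m)$ is given by (2).*

### 4.1 Discussion

The case study of [14] assumes $g=o(\sqrt d\,\nu)$. Theorem 3 shows that in the part of this range where $g\ge\nu$, no learner gains more than logarithmic factors from $W$ in the worst case. For $g\ll\nu$, Theorem 2 gives a saving over the best possible learner that uses $O$ alone.

Theorem 4 exhibits a jump. If $g\le\epsilon/4$, then $Q=0$, because a classifier with excess error $\epsilon/2$ on the weak labels suffices. Once $g$ is a large constant multiple of $\epsilon$, every learner with $2^{O(d)}$ unlabeled examples needs $\Omega(d\nu/\epsilon)$ oracle labels. For such pools, training a difference classifier on random examples, as [14] proposes, is essentially optimal when it is localized to the band. This is Algorithm 1 with $\tau_0=1$.

For a concrete comparison, let $\nu$ be constant, $g=\epsilon/c$ and $d\asymp1/\epsilon$. Logarithms are omitted in the table.

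| Result | Oracle labels |
|---|---|
| Upper bounds of [14] and [13] | $d^3$ |
| Minimax, $Cd/\epsilon^4\le m\le2^{O(d)}$ | $d^2$ |
| Minimax, $m=d^{\alpha d}$ with $0<\alpha<1$ | $d^{2-\alpha}$ |
| Minimax, $m\ge d^d$ | $d$ |

Theorem 4 relies on the requirement, taken from [14], that the output belong to $\mathcal H$. A learner free to output any function could return the known labeler $W$.

**Conclusion.** For linear classification under the uniform distribution, the value of a weak labeler is now determined up to polylogarithmic factors, as is the value of unlabeled data in finding its mistakes. Our results count queries and make no claim about running time. We leave open whether the dimension-free search cost extends to log-concave distributions or to general convex difference regions.

## A Notation and Basic Facts

We write $\operatorname{err}(h;R)=\mathbb P(x\in R,\ h(x)\ne y_O)$. Facts 1 and 2 are proved in Appendix D.

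**Fact 1 (Gaussian Geometry).**

(a) For orthonormal $u,u'$ and $t\ge0$, the set $\{|u\cdot x|\le t|u'\cdot x|\}$ is, up to a null set, a wedge of mass at most $t$. Every wedge of mass $p\le1/2$ has this form with $t\le2p$.

(b) If $\operatorname{dist}(u,v)\le\Delta$, there is a unit vector $u'$ with $|v\cdot x|\le|u\cdot x|+\Delta|u'\cdot x|$ for all $x$.

(c) Under any Gaussian with covariance $\tau^2I$, the set $\mathrm{Sl}(u,s)\cap\mathrm{Sl}(v,s)$ has mass at most $2s^2/(\pi\tau^2\operatorname{dist}(u,v))$.

(d) If unit vectors $w,w'$ make angle $\phi$, then for $b\ge0$,
$$\gamma(h_w\ne h_{w'},\ |w\cdot x|>b)=\frac1\pi\int_0^\phi e^{-b^2/(2\sin^2t)}\,dt.$$

**Fact 2 (Spheres and Chi Variables).** Let $\omega$ be uniform on $S^{n-1}$, with $n\ge3$.

(a) For $t\le1$, $\omega$ lies within Euclidean distance $t$ of a given unit vector with probability at most $t^{n-1}/2$.

(b) For $k\le n-2$, the projection of $\omega$ onto a $k$-dimensional subspace has density at most $(n/2\pi)^{k/2}$.

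(c) For integers $j>p\ge1$, a chi variable with $j$ degrees of freedom satisfies $\mathbb E\chi_j^{-p}\le(e/p)^{p/2}$.

**Concentration Inequalities.** We use two consequences of [9]. Consider a class of events of VC dimension $O(d)$, and let $\hat P$ be the empirical measure of $n$ independent draws from $P$. For $\xi\in(0,1)$, each of the following holds with probability at least $1-\delta$, simultaneously for all events $E$ in the class:
$$|\hat P(E)-P(E)|\le\xi\qquad\text{if }n\ge C\,\frac{d+\ln(1/\delta)}{\xi^2};\tag{3}$$
$$P(E)\le2\hat P(E)+\xi\ \text{ and }\ \hat P(E)\le2P(E)+\xi\qquad\text{if }n\ge C\,\frac{d\ln(2/\xi)+\ln(1/\delta)}{\xi}.\tag{4}$$
Halfspaces and slabs have VC dimension $O(d)$.

**The Procedure Est.** If $\gamma(R)\le\xi$, then $\mathrm{Est}(Y,R,\xi)$ returns zero. Otherwise it sets $n=\lceil C(d+\ell)\gamma(R)^2/\xi^2\rceil$ and draws $\lceil2n/\gamma(R)\rceil$ examples. It queries $Y$ on the first $n$ that fall in $R$, and returns $\gamma(R)$ times the empirical error. If fewer than $n$ fall in $R$, it returns zero.

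By a Chernoff bound and (3), the estimate is uniformly $\xi$-accurate with probability at least $1-\delta'$. It uses $\tilde O(d\gamma(R)^2/\xi^2)$ labels and $\tilde O(d/\xi^2)$ unlabeled examples.

## B Proof Outline and Main Lemmas

The upper bound rests on two invariants. Algorithm 1 maintains $h^*\in\mathrm{Ball}(w,r)$. Algorithm 2, once its guess $s$ is large enough, maintains $\operatorname{dist}(v,u)\le\Delta$, where $u$ is the normal of a slab holding nearly all mistakes.

We use $O(\ln^2(1/\epsilon))$ events, each of which fails with probability at most $\delta'$ given the past. They are the accuracy of the calls to Est, the events listed in Lemma 3, and one bound on the number of unlabeled draws. With probability at least $1-\delta$ all of them hold. We call this the *good event*.

### B.1 Localization

Let $B=\mathrm{Band}(w,r,\xi)$. Every $h\in\mathrm{Ball}(w,r)$ makes angle at most $\pi r$ with $h_w$. Fact 1(d) and $\sin t\le t$ give $\gamma(h\ne h_w,\ x\notin B)\le\xi$. Hence, for $h,h'\in\mathrm{Ball}(w,r)$,
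$$\big|\operatorname{err}(h)-\operatorname{err}(h')-\operatorname{err}(h;B)+\operatorname{err}(h';B)\big|\le\gamma(h\ne h',\ x\notin B)\le2\xi.\tag{5}$$

**Lemma 1.** *On the good event, $h^*\in\mathrm{Ball}(w,r)$ throughout Algorithm 1. If step 4 is reached, then $\epsilon<r<32\operatorname{err}(h^*)$. Step 2 uses $\tilde O(d)$ labels.*

*Proof.* The inclusion holds for $r=1$. Suppose it holds at the start of an iteration, and write $\hat h=h_{\hat w}$.

If $\hat e(\hat h)>2\xi$, then $\operatorname{err}(h^*)\ge\hat e(h^*)-\xi\ge\hat e(\hat h)-\xi>\xi=r/32$.

Otherwise $\operatorname{err}(\hat h;B)\le3\xi$. By (5) and the optimality of $h^*$, we have $\operatorname{err}(h^*;B)\le5\xi$. Therefore $\gamma(\hat h\ne h^*)\le3\xi+5\xi+2\xi<r/2$, and the inclusion persists.

There are $O(\ln(1/\epsilon))$ iterations, and $\gamma(B)/\xi=O(1)$ in each. ∎

At step 4 we have $\epsilon<r\le\sigma\le1$, so $\eta=\epsilon/(64\sigma)$ lies in $[\epsilon/64,1/64]$.

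### B.2 Training the Difference Classifier

In this subsection, examples and $\mathrm{FN}$ refer to the coordinates seen by Algorithm 2. Let $f(x)$ be the probability that a probe of $x$ finds a mistake, and let $\mu=\mathbb E_\gamma f$. By the choice of $L$, a standard normal variable exceeds $L-3$ in absolute value with probability at most $\eta/4000$.

**Lemma 2 (One Trial).** *Suppose that $\mu\ge\eta$, $\eta\le s\le\tau\le1$, $\mathrm{FN}(\mathrm{Sl}(u,s))\le\eta/1000$ and $\operatorname{dist}(v,u)\le\Delta$. With probability at least $0.9$, $\mathrm{Trial}(s,\tau,v,\Delta)$ returns $\hat u$ with $\operatorname{dist}(\hat u,u)\le\kappa/\tau$.*

*Proof.* We exclude nine events, each of probability at most $0.01$. We analyze steps 3–5 as if they never aborted, and count the aborts among these events.

Step 1 aborts with probability at most $e^{-5}$. Given that it does not, $x_0$ has density $f/\mu$ with respect to $\gamma$.

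*The center.* Write $T\varphi(x)=\mathbb E_{z\sim\gamma}\,\varphi(\rho x+\tau z)$. For independent $x,z\sim\gamma$, the pair $(x,\rho x+\tau z)$ is exchangeable. So $\bar x$ has density $Tf/\mu$ with respect to $\gamma$. Let $f_{\rm out}=f\cdot1(x\notin\mathrm{Sl}(u,s))$, and take $u'$ from Fact 1(b). We require four conditions.

1. $x_0\in\mathrm{Sl}(u,s)$, $|u\cdot z_0|\le3$ and $|u'\cdot z_0|\le3$. This fails with probability at most $0.001+0.006$. It implies $\bar x\in\mathrm{Sl}(u,4\tau)$.

2. $Tf(\bar x)\ge\eta/(400\tau)$. The probability that this fails while $\bar x\in\mathrm{Sl}(u,4\tau)$ is at most $\frac{\eta}{400\tau\mu}\,\gamma(\mathrm{Sl}(u,4\tau))\le0.01$.

3. $Tf_{\rm out}(\bar x)\le Tf(\bar x)/10$. The ratio $Tf_{\rm out}(\bar x)/Tf(\bar x)$ has mean $\mathbb E_\gamma f_{\rm out}/\mu\le0.001$, so Markov's inequality applies.

4. $e^{\|\bar x\|^2/4}\le100\cdot2^{d/2}/\eta$. The density of $\bar x$ is at most $1/\eta$ and $\mathbb E_\gamma e^{\|x\|^2/4}=2^{d/2}$, so Markov's inequality applies again.

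Fix $x_0$ and $z_0$ satisfying these conditions, and put $P=Tf(\bar x)$.

*The candidates.* The identity
$$\|x\|^2+\|\bar x-\rho x\|^2/\tau^2=\|\bar x\|^2+\|x-\rho\bar x\|^2/\tau^2$$
shows that the candidates are independent draws from $\mathcal N(\rho\bar x,\tau^2I)$. It also shows that the acceptance rate is at least
$$\tau^de^{-\|\bar x\|^2/2}\ge(\tau/2)^d\eta^2/10^4.$$
Since $v\cdot x$ has standard deviation $\tau$, a candidate is kept with probability at most $2s/\tau+L\Delta$. By Markov's inequality, steps 3 and 4 each abort with probability at most $0.01$.

Write a candidate as $x=\rho\bar x+\tau z$, so that $x-\rho^2x_0=\tau(\rho z_0+z)$. If $x\in\mathrm{Sl}(u,s)$, then Fact 1(b) gives
$$|v\cdot(x-\rho^2x_0)|\le2s+\Delta\tau(3+|u'\cdot z|).$$
Such a candidate is kept unless $|u'\cdot z|>L-3$, an event of probability at most $\eta/4000\le P/10$. Together with condition 3, this shows that a candidate is a kept mistake inside $\mathrm{Sl}(u,s)$ with probability at least $0.8P$. It is a kept mistake with probability at most $P$.

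*The fitted slab.* Let $D$ be the law of a kept mistake, so that $D(\mathrm{Sl}(u,s))\ge0.8$. The number of kept mistakes is binomial with mean at least $0.8NP\ge Cd/500$. Except with probability $0.01$, it is at least half its mean.

Given their number, the kept mistakes are independent draws from $D$. By (3), except with probability $0.01$, the empirical mass of every slab is within $0.1$ of its $D$-mass. Then $D(\mathrm{Sl}(\hat u,s))\ge0.6$, and the intersection of the two slabs has $D$-mass at least $0.4$.

Under $\mathcal N(\rho\bar x,\tau^2I)$, this intersection therefore has mass at least $0.4\cdot0.8P\ge\eta/(1250\tau)$. Fact 1(c) gives
$$\operatorname{dist}(\hat u,u)\le\frac{2500\,s^2}{\pi\eta\tau}\le\frac\kappa\tau.\qquad∎$$

**Lemma 3 (Difference Classifier).** *On the good event, the output $R'$ of Algorithm 2 has $\mathrm{FN}(R')\le4\eta$. Suppose also that $\mathrm{FN}(\mathrm{Sl}(u,s_*))\le\eta/1000$ for some $u$ and some $s_*\ge\eta$, and put $\bar s=\min(s_*,1)$. Then $\gamma(R')\le2\bar s$, and the number of probes is*
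$$\tilde O\left(\frac{1+d\tau_0}{\eta}+\frac{d\bar s^2}{\eta^2}\right).$$

*Proof.* By Chernoff bounds, with probability at least $1-\delta'$ a call to Test accepts if $\mathrm{FN}\le\eta$ and rejects if $\mathrm{FN}>4\eta$. This proves the first claim. It also shows that $\mu>\eta$ whenever step 2 is reached.

*Stopping.* We show that the algorithm stops no later than the first guess $s\ge s_*$. For this guess, $\operatorname{dist}(v,u)\le\Delta$ holds initially, since $\Delta=1$.

Suppose it holds before scale $\tau$. By Lemma 2 and Hoeffding's inequality, with probability at least $1-\delta'$ more than $K/2$ outputs lie within $\kappa/\tau$ of $u$. So a valid choice of $v$ exists. Any valid choice lies within $\kappa/\tau$ of one of these outputs, because two majorities intersect. Thus $\operatorname{dist}(v,u)\le2\kappa/\tau$, and the invariant persists.

In step (c), Fact 1(b) gives $\gamma(\mathrm{Sl}(u,s)\setminus F)\le\eta/4000$, so $\mathrm{FN}(F)\le\eta/800$. Apply (4), with $\xi=\eta/10$ and confidence $\delta'$, to the events "a mistake in $F$ and outside a given slab". Since $R$ does at least as well as $\mathrm{Sl}(u,s)$ on the sample,
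$$\mathrm{FN}(R)\le\frac\eta{800}+\frac{4\eta}{1000}+\frac{3\eta}{10}<\eta.$$
Hence Test accepts.

If $s_*\le1/2$, some guess lies in $[s_*,2s_*]$. If $s_*>1/2$, then $2\bar s>1$. In both cases $\gamma(R')\le2\bar s$, and every guess tried is at most $2\bar s$.

*Probes.* Fix any guess $s$. Each Test, and step 1 of each trial, uses $\tilde O(1/\eta)$ probes. A trial at scale $\tau_1$ probes at most $N=O(d(\tau_0+s)/\eta)$ candidates. A trial at a later scale $\tau$ has $\Delta=4\kappa/\tau$, so it probes at most
$$100N(2s+4L\kappa)/\tau=\tilde O(ds^2/\eta^2)$$
candidates. In step (c), $\gamma(F)\le s+2L\kappa$. By a Chernoff bound, that step uses $\tilde O(ds^2/\eta^2)$ probes with probability at least $1-\delta'$.

Since $s\ge\eta$, summing over the $\tilde O(1)$ guesses and trials gives the bound. ∎

### B.3 Putting It Together

*Proof of Theorem 1.* If the algorithm returns at step 3, then $\gamma(h_w\ne h^*)\le\epsilon$ by Lemma 1.

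Otherwise, the examples accepted in step 5 have law $\gamma_A=\mathcal N(0,A^2)$, and the acceptance rate is $\sigma$. The density of this law satisfies
$$\frac{d\gamma_A}{d\gamma}\le\frac1\sigma\ \text{ everywhere},\qquad\frac{d\gamma_A}{d\gamma}\ge\frac1{2\sigma}\ \text{ on }B.\tag{6}$$
By Lemma 3 and (6), the mistakes in $B\setminus R$ have mass at most $2\sigma\cdot4\eta=\xi$. So the objective in step 6 is within $3\xi$ of $\operatorname{err}(h;B)$ for every $h$. By Lemma 1 and (5), its minimizer has excess error at most $6\xi+2\xi=\epsilon$. ∎

*Proof of Theorem 2.* By Lemma 1 we may assume that step 4 is reached, and then $\sigma=\tilde O(\nu)$.

The set $A^{-1}V$ is a wedge. By (6), its mass is some $p\le g/\sigma$. Its false negative mass in the rescaled problem is at most $10^{-6}\epsilon/\sigma\le\eta/2000$.

Put $s_*=\eta+2Lg/\sigma$. If $p\le1/2$, Fact 1(a) shows that a slab of half-width $s_*$ contains this wedge up to mass $\eta/4000$. If $p>1/2$, then $s_*>L$, and any slab of half-width $s_*$ omits mass at most $\eta/4000$. In both cases Lemma 3 applies, with
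$$\frac{\bar s}\eta\le\min\left(1+\frac{128Lg}\epsilon,\ \frac{64\sigma}\epsilon\right)=\tilde O\left(1+\frac{\min(g,\nu)}\epsilon\right),\qquad\frac1\eta=\tilde O\left(\frac\nu\epsilon\right).$$
This bounds the cost of step 5. By (6), $\gamma(R)\le4\sigma\bar s$, so $\gamma(R)/\xi\le\bar s/(2\eta)$. Step 6 therefore makes $\tilde O(d\bar s^2/\eta^2)$ queries to $O$.

It remains to count unlabeled examples. The abort rules ensure that Algorithm 2 requests at most $(2/\tau_0)^d\,\tilde O(d/\eta^3)$ examples, and the first factor is absent when $\tau_0=1$. By a Chernoff bound, with probability at least $1-\delta'$, supplying them multiplies this bound by $O(1/\sigma)$. Finally, $1/(\sigma\eta^3)=O(1/\epsilon^3)$, and the calls to Est draw $\tilde O(d/\epsilon^2)$ examples. ∎

## C Lower Bounds

Let $n=d-2\ge3$, and write $x=(x_1,x',x_d)$ with $x'\in\mathbb R^n$. For labels with conditional mean $\psi$, write $\operatorname{err}_\psi(h)=\frac12\mathbb E[1-\psi h]$.

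### C.1 A Sphere of Optimal Halfspaces

**Lemma 4.** *Let $0<b\le1/2$ and $\beta\in\{1/2,1\}$. Define $\psi(x)=\operatorname{sign}(x_1)$ if $|x_1|>b$, and $\psi(x)=-\beta\operatorname{sign}(x_1)$ otherwise. Put*
$$a=\frac b{\sqrt{2\ln(1+1/\beta)}},\qquad u_\omega=\left(\sqrt{1-a^2},\ a\omega,\ 0\right)\quad\text{for }\omega\in S^{n-1}.$$
*Every $h_\omega:=h_{u_\omega}$ minimizes $\operatorname{err}_\psi$ over $\mathcal H$, and the minimum is at most $0.8b$.*

*Proof.* We have $\operatorname{err}_\psi(h_{e_1})\le\gamma(|x_1|\le b)\le0.8b$. If $w$ makes angle $\phi$ with $e_1$, Fact 1(d) gives
$$\operatorname{err}_\psi(h_w)-\operatorname{err}_\psi(h_{e_1})=\frac1\pi\int_0^\phi\left((1+\beta)e^{-b^2/(2\sin^2t)}-\beta\right)dt.$$
The integrand is negative when $\sin t<a$ and positive when $\sin t>a$. So the minimum is at $\phi=\arcsin a$ or at $\phi=\pi$. At $\phi=\pi$ the error is at least $1-0.8b>0.8b$, which rules this case out. ∎

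### C.2 The Cost of Estimation

*Proof of Theorem 3.* Use Lemma 4 with $b=\min(g,\nu)$ and $\beta=1/2$. Let
$$Z=\{|x_1|\le b,\ |x_d|\ge1\}.$$
By Fact 1(a), $Z$ lies in a wedge of mass at most $g$. Let $\Omega$ be a maximal $1/4$-separated subset of $S^{n-1}$. By Fact 2(a), $|\Omega|\ge2^{2n-1}$.

*Separation.* We claim that for distinct $\omega,\omega'\in\Omega$,
$$\gamma(x\in Z,\ h_\omega\ne h_{\omega'})\ge b/300.\tag{7}$$
Put $t=a/\sqrt{1-a^2}$, which lies in $[2b/3,\,0.72b]$. The variables $X=(\omega+\omega')\cdot x'/2$ and $Y=(\omega-\omega')\cdot x'/2$ are independent centered normals. Their standard deviations are at most $1$ and at least $1/8$, respectively. So the event $\{|X|\le1,\ |Y|\ge1/8,\ |x_d|\ge1\}$ has probability at least $0.68\cdot0.31^2>0.06$.

On this event, the two halfspaces disagree whenever $|x_1+tX|<t/8$. This is an interval of length at least $b/6$ inside $[-b,b]$, where $x_1$ has density at least $1/3$. This proves (7).

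*Perturbation.* Let $\lambda=1500\epsilon/b\le1/2$ and $\psi_\omega=\psi+\lambda1_Zh_\omega$. By Lemma 4, every $h\in\mathcal H$ satisfies
$$\operatorname{err}_{\psi_\omega}(h)-\operatorname{err}_{\psi_\omega}(h_\omega)\ge\lambda\,\gamma(x\in Z,\ h\ne h_\omega).$$
By (7), the excess errors of $h$ for two different $\omega$ sum to at least $5\epsilon$. Hence $h$ has excess error at most $2\epsilon$ for at most one $\omega$.

*Deterministic labelers.* Partition $\mathbb R^d$ into finitely many cells of mass at most $\zeta$, such that $1_Z$, $\psi$ and all the $\psi_\omega$ are constant on each cell. Draw $\omega$ uniformly from $\Omega$. Give each cell an independent label with mean $\psi_\omega$, and let $O$ return this label throughout the cell. Set $W=O$ outside $Z$ and $W=1$ on $Z$.

Given $\omega$, the error of a fixed $h$ under $O$ has mean $\operatorname{err}_{\psi_\omega}(h)$ and variance at most $\zeta/4$. Apply Chebyshev's inequality on a finite $(\epsilon/8)$-net of $\mathcal H$. For small enough $\zeta$, with probability at least $0.99$,
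$$\sup_{h\in\mathcal H}|\operatorname{err}(h)-\operatorname{err}_{\psi_\omega}(h)|\le\epsilon/2.$$
On this event $(O,W)$ is a $(\nu,g)$-instance, since $0.8b+\epsilon/2\le\nu$. Moreover, any successful output then determines $\omega$. So a valid learner identifies $\omega$ with probability at least $0.66$.

*Information.* Give the learner all cell labels outside $Z$. These determine $W$ and are independent of $\omega$. Compare its transcript under $\psi_\omega$ with its transcript when the cell labels have mean $\psi$.

Only a first query to a cell of $Z$ contributes to the Kullback–Leibler divergence. Its contribution is at most the $\chi^2$-divergence $\lambda^2/(1-1/4)$. So $q$ queries carry at most $4q\lambda^2/3$ nats of information about $\omega$. Fano's inequality gives
$$4q\lambda^2/3\ge\big(0.66(2n-1)-1\big)\ln2\ge n/2.$$
Thus $q\ge c\,db^2/\epsilon^2$. The argument places no restriction on the points queried. ∎

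### C.3 The Cost of Search

Use Lemma 4 with $b=\nu$ and $\beta=1$, and let $W=\psi$. Put $s=200\epsilon$ and $J=a/s$. The hypothesis on $\epsilon$ ensures that $s\le g$ and $J\ge10^8$. For $\omega\in S^{n-1}$, define
$$S_\omega=\left\{x:\ |u_\omega\cdot x|\le s,\ \ |x_d|\ge1,\ \ \|x'\|\ge\sqrt n/2\right\}.$$
Let $O=h_\omega$ on $S_\omega$, and $O=W$ elsewhere.

By Fact 1(a), $S_\omega$ lies in a wedge of mass at most $s$. Also $\operatorname{err}(h_\omega)\le\operatorname{err}_\psi(h_\omega)\le\nu$. So this is a $(\nu,g)$-instance. We draw $\omega$ uniformly from $S^{n-1}$.

**Lemma 5 (Success Requires Locating $\omega$).** *A fixed $h_w$ has excess error at most $\epsilon$ with probability at most $(3000/J)^{n-1}$ over $\omega$.*

*Proof.* Write $u=u_\omega$. The labelers differ exactly on $S_\omega\cap\{W\ne h_u\}$. Therefore, by Lemma 4,
$$\begin{aligned}\operatorname{err}(h_w)-\operatorname{err}(h_u)&=\operatorname{err}_\psi(h_w)-\operatorname{err}_\psi(h_u)+2\gamma(x\in S_\omega,\ W=h_w\ne h_u)\\&\ge2\gamma(x\in S_\omega,\ W=h_w\ne h_u).\end{aligned}\tag{8}$$
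We show that this exceeds $\epsilon$ whenever $\operatorname{dist}(w,u)\ge1000s$.

Define the unit vector $e\perp u$ by $e_1=\sqrt{1-a^2}\,u+ae$. Decompose $x=tu+x^\circ$ and $x^\circ=t'e+z$, where $z\perp u,e$. The variables $t,t',z$ are independent. Let $z'$ be the middle block of $z$. Then $x_d=z_d$ and $\|x'\|\ge\|z'\|$, and $\|z'\|^2\sim\chi^2_{n-1}$ is independent of $z_d$.

The median of $\chi^2_{n-1}$ exceeds $n-5/3$ [4], which is at least $n/4$. So the event $G=\{|z_d|\ge1,\ \|z'\|\ge\sqrt n/2\}$ has probability at least $0.15$.

We have $W(x^\circ)=\operatorname{sign}(t')$ if $|t'|>\sqrt{2\ln2}$, and $W(x^\circ)=-\operatorname{sign}(t')$ otherwise. Each case has probability at least $0.2$. Whatever the sign of $w\cdot e$, it follows that $W(x^\circ)(w\cdot e)t'\ge0$ with probability at least $0.2$. Given $t'$ and $G$, the law of $z$ is symmetric, so $W(x^\circ)(w\cdot z)\ge0$ with probability at least $1/2$. Hence
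$$\mathbb P\big(G,\ W(x^\circ)(w\cdot x^\circ)\ge0\big)\ge0.015.$$

We discard two events. The first is $|w\cdot x^\circ|\le s$. It has probability at most $0.001$, because $w\cdot x^\circ$ has standard deviation $\operatorname{dist}(w,u)$. The second is that $at'$ lies within $s$ of $0$, $b$ or $-b$. It has probability at most $3/J$.

What remains is a set of $x^\circ$ of probability at least $0.01$. For these $x^\circ$ and all $|t|\le s$, we have $x\in S_\omega$ and $W(x)=h_w(x)=W(x^\circ)$. The label $h_u(x)=\operatorname{sign}(t)$ is the opposite one on half of the interval $[-s,s]$, and this half has probability at least $s/3$. So (8) is at least $s/150>\epsilon$.

Success thus requires $\operatorname{dist}(w,u_\omega)<1000s$, which puts $u_\omega$ within Euclidean distance $1500s$ of $w$ or $-w$. Since $\|u_\omega-u_{\omega'}\|=a\|\omega-\omega'\|$, this confines $\omega$ to two sets of diameter at most $3000/J$. Fact 2(a) completes the proof. ∎

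**Lemma 6 (Pool Points Are Rarely Mistakes Together).**

*(a) Any fixed point of $\mathbb R^d$ lies in $S_\omega$ with probability at most $3/J$.*

*(b) Let $1\le k\le(n-1)/2$ and $\lambda=3(10m)^{1/(n-k)}/J$. With probability at least $0.9$, the pool is such that any $k$ distinct pool points all lie in $S_\omega$ with probability at most $\lambda^k$ over $\omega$.*

*Proof.* Fix $k$ points, and let $\mathrm{vol}$ be the $k$-dimensional volume of the parallelepiped spanned by their middle blocks. Membership in $S_\omega$ confines each inner product $\omega\cdot x'$ to a fixed interval of length $2/J$. So the projection of $\omega$ onto the span of the middle blocks must lie in a set of volume $(2/J)^k/\mathrm{vol}$. By Fact 2(b), this has probability at most
$$(\sqrt n/J)^k/\mathrm{vol}.\tag{9}$$

For (a), take $k=1$. A point with $\|x'\|<\sqrt n/2$ is never in $S_\omega$, and for other points (9) is at most $2/J$.

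For (b), put $p=n-k\ge n/2$ and $t=\sqrt{p/e}\,(10m)^{-1/p}$. For $k$ independent Gaussian points, Gram–Schmidt orthogonalization shows that $\mathrm{vol}$ is a product of independent variables $\chi_n,\dots,\chi_{p+1}$. By Markov's inequality and Fact 2(c),
$$\mathbb P(\mathrm{vol}\le t^k)\le t^{kp}(e/p)^{kp/2}=(10m)^{-k}.$$
There are at most $m^k$ sets of $k$ pool points. So with probability at least $0.9$, all of them have $\mathrm{vol}>t^k$. Then (9) is at most $\big(\sqrt{2e}\,(10m)^{1/p}/J\big)^k\le\lambda^k$. ∎

*Proof of Theorem 4.* Take $k$ and $\lambda$ as in Lemma 6(b), and fix a pool with the stated property. For membership queries or unlimited data, take instead $k=1$ and $\lambda=3/J$, and use Lemma 6(a). Suppose a learner makes at most $q\le k/(10e\lambda)$ queries to $O$.

Fix the learner's random bits. We may assume that it never repeats a query. Since $W$ does not depend on $\omega$, the learner is a decision tree that branches on whether each queried point is a mistake. We count paths as in [6].

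*Many mistakes found.* The times at which the first $k$ mistakes are found determine the $k$ points involved. So the learner finds at least $k$ mistakes with probability at most
$$\binom qk\lambda^k\le(eq\lambda/k)^k\le0.1.$$

*Few mistakes found.* Since $\lambda\ge3/J$, the number of paths with fewer than $k$ mistakes is at most
$$\binom{q+k}k\le(e+J/30)^k\le J^k.$$
Each such path has a fixed output. By Lemma 5, the probability that any of these outputs succeeds is at most
$$J^k(3000/J)^{n-1}\le(9\cdot10^6/J)^{(n-1)/2}\le0.09.$$

Including the chance of a bad pool, the learner succeeds with probability at most $0.29$. Therefore $Q>k/(10e\lambda)$. Since $J=\Theta(\nu/\epsilon)$, we obtain $Q\ge c\nu/\epsilon$ in all cases. For a finite pool we also obtain
$$Q\ge c\,k\,m^{-1/(n-k)}\,\nu/\epsilon\qquad\text{for }1\le k\le(d-3)/2.\tag{10}$$

Let $\Lambda=1+(\ln m)/d$ and $k=\lfloor d/(5\Lambda)\rfloor$. Then $k\le(d-3)/2$, because $d\ge5$. If $k=0$, then $d/\Lambda<5$, and the claim follows from $Q\ge c\nu/\epsilon$. Otherwise $k\ge d/(10\Lambda)$ and $k+2\le3d/(5\Lambda)$, so
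$$\left(\frac1{n-k}-\frac1d\right)\ln m=\frac{k+2}{d-k-2}\cdot\frac{\ln m}d\le\frac32.$$
Thus $m^{-1/(n-k)}\ge e^{-3/2}m^{-1/d}$, and (10) gives the theorem. ∎

## D Remaining Proofs

*Proof of Corollary 1.* For the lower bound, combine Theorems 3 and 4. If $m^{1/d}\le1/\epsilon$, the denominator in Theorem 4 is at most $1+\ln(1/\epsilon)$. Otherwise $d\,m^{-1/d}\nu/\epsilon\le d$, and this term is dominated by the first term of (2).

For the upper bound, take $\delta=1/3$ and $m_0=Cd/\epsilon^4$. By Theorem 2, Algorithm 1 needs at most $m_0(2/\tau_0)^d$ examples, and at most $m_0$ if $\tau_0=1$. For finite $m$, we can therefore choose a power of two
$$\tau_0\le\min\left(1,\ 4(m_0/m)^{1/d}\right)$$
for which $m$ examples suffice. If $d\ge\ln(1/\epsilon)$, then $m_0^{1/d}=O(1)$, so $d\tau_0=O(d\,m^{-1/d})$. Otherwise $d\tau_0\le\ln(1/\epsilon)$. For $m=\infty$, take any $\tau_0\le1/d$. Halting the algorithm if it exceeds either budget gives the claimed bound on $Q$. ∎

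*Proof of Fact 1.* (a) Up to a null set, the set is the disagreement region of $h_{u+tu'}$ and $h_{u-tu'}$. Its mass is $(2/\pi)\arctan t\le t$. Any two unit normals at angle $\pi p\le\pi/2$ are proportional to $u\pm tu'$ for some orthonormal $u,u'$, with $t=\tan(\pi p/2)\le2p$.

(b) Write $v=u\cos\phi+u'\sin\phi$ with $u'\perp u$.

(c) In the plane of $u$ and $v$, the intersection is a parallelogram of area $4s^2/\operatorname{dist}(u,v)$. The projected density is at most $1/(2\pi\tau^2)$.

(d) In the plane of $w$ and $w'$, the disagreement region consists of two opposite sectors of angle $\phi$, each starting at the line $w^\perp$. At angle $t$ from this line and radius $r$, we have $|w\cdot x|=r\sin t$. The radius is independent of the angle and exceeds $r$ with probability $e^{-r^2/2}$. ∎

*Proof of Fact 2.* (a) The cap has angular radius $\theta\le\pi/3$, with $\sin\theta\le t$. Its area is $\int_{\|z\|\le\sin\theta}(1-\|z\|^2)^{-1/2}dz$, over $z\in\mathbb R^{n-1}$. Rescaling $z$ by $\sin\theta$ bounds this by $\sin^{n-1}\theta$ times the area of a hemisphere.

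(b) On the unit ball, the density at $z$ is
$$\frac{\Gamma(n/2)}{\pi^{k/2}\,\Gamma((n-k)/2)}\,(1-\|z\|^2)^{(n-k-2)/2}.$$
Now apply $\Gamma(x+1/2)\le\sqrt x\,\Gamma(x)$ a total of $k$ times.

(c) By stochastic domination,
$$\mathbb E\chi_j^{-p}\le\mathbb E\chi_{p+1}^{-p}=\frac{2^{-p/2}\sqrt\pi}{\Gamma((p+1)/2)}.$$
Stirling's bound $\Gamma(x)\ge\sqrt{2\pi}\,x^{x-1/2}e^{-x}$ shows that this is at most $\sqrt{e/2}\,(e/(p+1))^{p/2}$. Since $(1+1/p)^{p/2}\ge\sqrt2$, it is at most $(e/p)^{p/2}$. ∎
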